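\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\uH}{\underline{H}(\bs X)}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Uniform Common Randomness Capacity Beyond I.I.D.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Ezzine, Wiese, Deppe and Boche determined the uniform common randomness (UCR) capacity of finite i.i.d.\ sources with one-way communication over an arbitrary channel. We remove the i.i.d.\ assumption, keeping the source alphabets finite. For every stationary source, ergodic or not, we determine the UCR capacity over every channel of positive finite capacity. For every source process, stationary or not, we determine it over every such channel whose capacity equals its optimistic capacity. For arbitrary sources, arbitrary channels and every disagreement probability $\epsilon\in[0,1)$, we give an information-spectrum formula that is exact when a noiseless side link of vanishing rate is allowed. An example shows that this proviso cannot be dropped. For mixtures of indecomposable i.i.d.\ sources, the link is not needed and the formula is single-letter in the source, for every channel and every $\epsilon$.
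\end{abstract}

\section{Introduction}
In common randomness (CR) generation, two terminals observe correlated data and use a limited amount of communication to agree on a random variable. Ahlswede and Csisz\'ar \cite{AC} developed the theory of this problem, motivated in part by identification \cite{AD}, where shared randomness can raise the capacity of a channel. For independent and identically distributed (i.i.d.) copies of a finite pair $(X,Y)$ and one-way communication over a discrete memoryless channel (DMC) $\bs W$, they found the CR capacity
\begin{equation}
\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le C(\bs W)\}. \label{iid}
\end{equation}

Ezzine, Wiese, Deppe and Boche \cite{EWDB} showed that \eqref{iid} is the uniform common randomness (UCR) capacity over an arbitrary channel, with $C(\bs W)$ given by the formula of Verd\'u and Han \cite{VH}. They later bounded the capacity for a fixed disagreement probability $\epsilon$ \cite{EWDBeps,EWDBj} and treated finite compound sources over noiseless channels \cite{compound}. Memoryless sources on Polish alphabets are studied in \cite{polish}. The case of general sources was posed as a problem in \cite{EWDB}, and the recent survey \cite[Sec.~V]{survey} lists non-stationary sources as open. For the related task of secret key agreement, general sources have been studied with unlimited public communication \cite{BL,HTW}. With a rate-limited noiseless link, \cite{LCV} gives a one-shot achievability bound and the key capacity of a class of stationary Gaussian sources.

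We consider the model of \cite{EWDB} with an arbitrary source on finite alphabets. Our contributions are as follows.
\begin{itemize}
\item For every source, channel and $\epsilon\in[0,1)$, we prove a formula that is exact when a side link of vanishing rate is allowed (Theorem~\ref{thm:gen}).
\item With no side link and $0<C(\bs W)<\infty$, the information-spectrum version of \eqref{iid} is the UCR capacity in two cases. In the first, the source is any process and the channel's capacity equals its optimistic capacity (Theorem~\ref{thm:proc}). In the second, the source is stationary and the channel is otherwise arbitrary (Theorem~\ref{thm:stat}).
\item For mixtures of indecomposable i.i.d.\ sources, we find the capacity with no side link for every channel and every $\epsilon$, in a form that is single-letter in the source (Theorem~\ref{thm:mix}).
\end{itemize}
Two features of the i.i.d.\ case are lost. The strong converse can fail for an irreducible aperiodic Markov source over a DMC. Also, the $\epsilon$-transmission capacities of the channel no longer determine the $\epsilon$-UCR capacity.

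The proofs build on several known ideas. Our one-shot converse is a side-information version of the Verd\'u--Han bound \cite{VH,Han}. Comparing source and channel spectra at each block-length goes back to \cite{VVS,Han}. Our code combines the Poisson matching technique of Li and Anantharam \cite{LA} with random hashing, and the limit $\uH$ on uniform randomness is that of \cite{VV}. Shifting blocks through all phases of an ergodic source is a device from \cite[Sec.~9.8]{Gallager}. For mixtures we use the auxiliary variable of \cite{AK,Wyner}, applied to each sample path; Oohama \cite{Oohama} uses that variable in a related information-spectrum argument.

\textit{Outline:} Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:conv} contains the converse proofs and Section~\ref{sec:dir} the direct proofs. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:concl} concludes.

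\textit{Notation:} Logarithms are binary and $\sup\emptyset=0$. For finitely valued $A$, put $h(A|B)=-\log P_{A|B}(A|B)$ and $i(A;B|C)=h(A|C)-h(A|B,C)$. The unconditional versions are $h(A)$ and $i(A;B)$. For sequences of random variables,
\[
\underline I(\bs A;\bs B)=\sup\{R:\PP[i(A_n;B_n)\le nR]\to0\},\qquad
\overline I(\bs A;\bs B)=\inf\{R:\PP[i(A_n;B_n)\ge nR]\to0\},
\]
and likewise with conditioning. We set $\uH=\underline I(\bs X;\bs X)$. We write $A_n\preceq B_n$ if $\PP[A_n\ge B_n+n\gamma]\to0$ for all $\gamma>0$, and $A_n\approx B_n$ if also $B_n\preceq A_n$.

\section{System Model and Definitions}\label{sec:model}
\subsection{System Model}
A \emph{source} is any sequence of distributions $P_{X^nY^n}$ on $\mc X^n\times\mc Y^n$, where $\mc X$ and $\mc Y$ are finite. It is a \emph{process} if these are the marginals of one random sequence $(X_j,Y_j)_{j\ge1}$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. The channel from $A$ to $B$ is any sequence $\bs W=\{W_n:\mc T^n\to\mc Z^n\}$ of Markov kernels between measurable spaces. To state the most general result, we also allow a noiseless side link of rate $r\ge0$ with $N=\lceil2^{nr}\rceil$ messages. The model of \cite{EWDB} has $r=0$, so that $N=1$.

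\begin{definition}
A protocol of block-length $n$ consists of functions $\Phi,\Lambda,b,\Psi$. Terminal $A$ forms $K=\Phi(X^n)$ in an alphabet $\mc K$ with $|\mc K|\ge3$. It sends $\Lambda(X^n)$ over $W_n$ and $b(X^n)\in\{1,\dots,N\}$ over the link. Terminal $B$ receives the channel output $Z^n$ and forms $L=\Psi(Y^n,Z^n,b(X^n))\in\mc K$.
\end{definition}

\subsection{Achievable Rate and Capacity}
\begin{definition}\label{def:rate}
Let $0\le\epsilon<1$. A number $H$ is an achievable $\epsilon$-UCR rate if there is a constant $c$ such that, for all $\alpha,\beta,\delta>0$ and all large $n$, some protocol satisfies
\begin{equation}
\PP[K\ne L]\le\epsilon+\alpha,\qquad |\mc K|\le2^{cn},\qquad \log|\mc K|-H(K)\le n\beta,\qquad H(K)>n(H-\delta). \label{req}
\end{equation}
The supremum of these rates is $C_\epsilon(r)$. We write $C_{\epsilon,UCR}=C_\epsilon(0)$ and $C_{UCR}=C_0(0)$.
\end{definition}

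\begin{remark}
$C_{UCR}$ is the capacity defined in \cite{EWDB}. In \cite{EWDBeps}, the first condition reads $\PP[K\ne L]\le\epsilon$. By monotonicity, the two conventions give the same capacity for all but countably many $\epsilon$.
\end{remark}

An \emph{input process} is a sequence $\bs T=\{T^n\}$ of finitely valued channel inputs, and $\bs Z$ denotes the outputs. The transmission capacity $C(\bs W)$ is the largest rate of codes with vanishing error probability.

\begin{theorem}[\cite{VH}]\label{thm:VH}
$C(\bs W)=\sup_{\bs T}\underline I(\bs T;\bs Z)$.
\end{theorem}

Finitely valued inputs suffice here because the converse in \cite{VH} uses only the uniform distribution on a code. The channel has the \emph{strong converse property} if $\sup_{\bs T}\overline I(\bs T;\bs Z)=C(\bs W)$, as every DMC does \cite{VH,Han}. Its \emph{optimistic capacity} (cf.\ \cite{VVS}) is
\[
\overline C(\bs W)=\sup_{\bs T}\sup\{R:\liminf_n\PP[i(T^n;Z^n)\le nR]=0\}.
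\]
The strong converse property implies $\overline C(\bs W)=C(\bs W)$.

\subsection{Main Results}
A \emph{test channel} draws a finitely valued $U$ from $X^n$ alone. Thus $U-X^n-Y^n$ and
\[
i(U;X^n|Y^n)=i(U;X^n)-i(U;Y^n)=h(U|Y^n)-h(U|X^n).
\]
A \emph{test system with $\ell$ modes} consists of a test channel, a function $V=v(X^n)\in\{1,\dots,\ell\}$, and a finitely valued channel input $T^n$ drawn from $V$ alone. The mode $V$ lets Terminal $A$ adapt the input distribution to its observation. For real $H$ and $r$, define the outage event and its least asymptotic probability by
\begin{align}
\mc O(H,r)&=\{i(U;X^n)\le nH\}\cup\{i(U;X^n)-i(U;Y^n)\ge i(T^n;Z^n|V)+nr\},\nonumber\\
\pi(H,r)&=\inf_{\ell\ge1}\ \limsup_{n\to\infty}\ \inf\ \PP[\mc O(H,r)]. \label{pi}
\end{align}
The inner infimum is over test systems with $\ell$ modes. The function $\pi$ is non-decreasing in $H$ and non-increasing in $r$. Using its one-sided limits in $r$, put
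\[
G^\pm_\epsilon(r)=\sup\{H\in(0,\uH]:\ \pi(H,r\pm)\le\epsilon\}.
\]

\begin{theorem}[General sources]\label{thm:gen}
For every source, every channel, every $\epsilon\in[0,1)$ and every $r\ge0$,
\begin{equation}
G^-_\epsilon(r)\le C_\epsilon(r)\le G^+_\epsilon(r)=\lim_{r'\downarrow r}C_\epsilon(r'). \label{gen}
\end{equation}
The bounds coincide for all but countably many $r$. For $\epsilon=0$, these statements remain true if \eqref{pi} is restricted to $\ell=1$, that is, to inputs independent of the source.
\end{theorem}

Thus $G^+_\epsilon(0)$ is always the capacity with a link of vanishing rate. Example~\ref{ex:bit} shows that a single transmitted bit can change $C_{UCR}$, while leaving $G_\epsilon^\pm$ unchanged. If $C(\bs W)=\infty$, the choice $U=X^n$ gives $C_{\epsilon,UCR}=\uH$.

The next results give the capacity without a link. Define
\begin{align*}
\sigma(H,R)&=\limsup_{n\to\infty}\ \inf_{P_{U|X^n}}\PP[i(U;X^n)\le nH\ \text{ or }\ i(U;X^n|Y^n)\ge nR],\\
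F_\epsilon(R)&=\sup\{H\in(0,\uH]:\ \sigma(H,R)\le\epsilon\}.
\end{align*}

\begin{theorem}[Processes]\label{thm:proc}
Let the source be any process and let $0<C(\bs W)<\infty$. If $\overline C(\bs W)=C(\bs W)$, then
\begin{equation}
C_{UCR}=\sup\{\underline I(\bs U;\bs X):\ \overline I(\bs U;\bs X|\bs Y)\le C(\bs W)\}, \label{spec}
\end{equation}
where the supremum is over sequences of test channels. If $\bs W$ has the strong converse property, then $C_{\epsilon,UCR}=F_\epsilon(C(\bs W))$ for every $\epsilon\in[0,1)$.
\end{theorem}

A stationary source has an ergodic decomposition \cite{Gray}: there is a random variable $\Theta$, with law $w$, such that the source is stationary and ergodic given $\Theta=\theta$. A subscript $\theta$ refers to this conditional law.

\begin{theorem}[Stationary sources]\label{thm:stat}
Let the source be stationary and let $\bs W$ be any channel with $0<C(\bs W)<\infty$. Then \eqref{spec} holds. Moreover, $C_{UCR}$ is the supremum of all $H\ge0$ such that, for every $\alpha>0$, there are arbitrarily large $m$ and test channels $P_{U|X^m}$ with
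\begin{equation}
w\{\theta:\ I_\theta(U;X^m)\ge mH,\ \ I_\theta(U;X^m)-I_\theta(U;Y^m)\le mC(\bs W)\}\ge1-\alpha. \label{stat}
\end{equation}
In particular, for an ergodic source,
\[
C_{UCR}=\limsup_{m\to\infty}\frac1m\max\{I(U;X^m):\ U-X^m-Y^m,\ \ I(U;X^m)-I(U;Y^m)\le mC(\bs W)\}.
\]
\end{theorem}

Finally, consider a \emph{mixture} $P_{X^nY^n}=\int\theta^{\otimes n}w(d\theta)$, where $w$ is any probability measure on the distributions on $\mc X\times\mc Y$. Let $\xi$ be the $\mc X$-marginal of $\Theta\sim w$, and let $w_\xi$ be the law of $\Theta$ given $\xi$. Terminal $A$ can estimate $\xi$ but learns nothing more about $\Theta$. For a single-letter test channel $q=P_{U|X}$, put
\[
I_\theta(q)=I_\theta(U;X),\qquad D_\theta(q)=I_\theta(U;X)-I_\theta(U;Y).
\]
The first quantity depends only on the $\mc X$-marginal, so we also write $I_\xi(q)$. For $\Theta'\sim\nu$ independent of $(T^n,Z^n)$, let
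\begin{align*}
e_n(\nu;H,r)&=\inf_{q,T^n}\PP\Big[I_{\Theta'}(q)\le H\ \text{ or }\ D_{\Theta'}(q)\ge\tfrac1n i(T^n;Z^n)+r\Big],\\
\pi^*(H,r)&=\limsup_{n\to\infty}\EE[e_n(w_\xi;H,r)],\\
G^*_\epsilon&=\sup\{H\in(0,\essinf H(\xi)]:\ \pi^*(H,0+)\le\epsilon\}.
\end{align*}
The event in $e_n$ is closed in $\Theta'$, so $e_n$ is upper semicontinuous in $\nu$ and hence measurable. We call $\theta$ \emph{indecomposable} if the edges $\{(x,y):\theta(x,y)>0\}$ form a connected bipartite graph on the supports of its marginals. Every distribution with full support is indecomposable.

\begin{theorem}[Mixtures]\label{thm:mix}
For every mixture, every channel and every $\epsilon\in[0,1)$, we have $G^+_\epsilon(0)=G^*_\epsilon$. If $w$-almost every $\theta$ is indecomposable, then $C_{\epsilon,UCR}=G^*_\epsilon$.
\end{theorem}

\begin{corollary}\label{cor}
For every mixture and every channel with $0<C(\bs W)<\infty$,
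\begin{equation}
C_{UCR}=\essinf_\xi\ \sup\{I_\xi(q):\ D_\theta(q)\le C(\bs W)\text{ for $w_\xi$-almost every }\theta\}. \label{single}
\end{equation}
\end{corollary}

Here the essential infimum is the largest almost sure lower bound. When $w$ is a point mass, \eqref{single} is the formula \eqref{iid} of \cite{EWDB}.

\section{Converse Proofs}\label{sec:conv}
From now on, $C$ stands for $C(\bs W)$. \emph{Thinning} a test channel by $\lambda\in(0,1)$ means replacing $U$ by an erasure symbol with probability $1-\lambda$, independently of everything else. Under every source law, this multiplies $I(U;X^m)$ and $I(U;Y^m)$ by $\lambda$. We also use the following standard fact.

\begin{lemma}\label{lem:com}
Let $A$ be finitely valued, let $Q(\cdot|B)$ be any conditional distribution, and put $D=-\log Q(A|B)-h(A|B)$. Then $\PP[D\le-s]\le2^{-s}$ for $s>0$, and $\EE|D|\le\EE D+3$. Hence, along any sequence, $h(A|B)\preceq-\log Q(A|B)$, and $D\approx0$ if $\EE D=o(n)$.
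\end{lemma}
\begin{proof}
Since $\EE2^{-D}\le1$, Markov's inequality gives the tail bound. Integrating it shows that the negative part of $D$ has mean at most $\log e<3/2$.
\end{proof}

\subsection{Converse Proof of Theorem \ref{thm:gen}}
Only finitely many measures on $\mc Z^n$ occur in each argument. We identify them with their densities with respect to a common dominating measure.

\begin{lemma}\label{lem:one}
Fix a protocol, a function $V=v(X^n)\in\{1,\dots,\ell\}$ and distributions $Q_1,\dots,Q_\ell$ on $\mc Z^n$. Put $J=\log[W_n(Z^n|\Lambda(X^n))/Q_V(Z^n)]$. Then, for every $s$,
\[
\PP[h(K|Y^n)\ge J+s]\le\PP[K\ne L]+\ell N2^{-s}.
\]
\end{lemma}
\begin{proof}
Let $\bar Q=\sum_vQ_v$. Every outcome $(x,y,z)$ of the event on the left satisfies
\[
W_n(z|\Lambda(x))\le2^{-s}\bar Q(z)/P_{K|Y^n}(\Phi(x)|y).
\]
If also $K=L$, then $\Psi(y,z,a)=\Phi(x)$ for some link message $a$. Summing first over the $x$ with $\Phi(x)=k$, we obtain
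\[
\PP[h(K|Y^n)\ge J+s,\ K=L]\le2^{-s}\sum_{a=1}^N\sum_yP_{Y^n}(y)\sum_k\bar Q\{z:\Psi(y,z,a)=k\}=\ell N2^{-s}.\qedhere
\]
\end{proof}

Let $H>0$ be achievable. A diagonal choice in Definition~\ref{def:rate} gives one sequence of protocols with $|\mc K|\le2^{cn}$ and
\[
\limsup_n\PP[K\ne L]\le\epsilon,\qquad \log|\mc K|-H(K)=o(n),\qquad H(K)\ge nH-o(n).
\]
We will take $U=K$, for which $i(U;X^n)=h(K)$ and $i(U;X^n|Y^n)=h(K|Y^n)$. Fix $\gamma>0$.

\begin{claim}\label{cl:unif}
$h(K)\succeq nH$ and $H\le\uH$.
\end{claim}
\begin{proof}
Lemma~\ref{lem:com} with $Q$ uniform on $\mc K$ gives $h(K)\approx\log|\mc K|\ge nH-o(n)$. Moreover, $h(K)\le h(X^n)$.
\end{proof}

The input $\Lambda(X^n)$ may depend on the source in any way. The next claim reduces this dependence to a number of modes that does not grow with $n$.

\begin{claim}\label{cl:modes}
$\pi(H-\gamma,r+2\gamma)\le\epsilon$.
\end{claim}
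\begin{proof}
Let $\hat R$ be $\min\{h(K|Y^n)/n,\,c+1\}$ rounded down to a multiple of $\gamma$. Its values lie in a finite set that does not depend on $n$. We always have $n\hat R\le h(K|Y^n)$. By Lemma~\ref{lem:com}, $h(K|Y^n)<n(\hat R+\gamma)$ except with probability at most $2^{-n}$.

Fix $\alpha>0$. Partition the distributions on this finite set into $\ell$ cells of total variation diameter at most $\alpha$. Let $\nu_x$ be the law of $\hat R$ given $X^n=x$, and let $v(x)$ be its cell. Define a test system by taking $U=K$ and letting $P_{T^n|V=v}$ be the law of $\Lambda(X^n)$ given $V=v$. Let $Q_v$ be the corresponding output law.

In the protocol, $\hat R$ is independent of the channel input and output given $X^n$. Replace each $\nu_x$ by the law of $\hat R$ given $V=v(x)$. This is an average over the cell of $\nu_x$, so the joint law of $(V,\hat R,\Lambda(X^n),Z^n)$ changes by at most $\alpha$. The resulting law is that of $(V,\hat R,T^n,Z^n)$ in the test system, under which $J=i(T^n;Z^n|V)$. Therefore
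\begin{align*}
\PP_{\rm test}[h(K|Y^n)\ge i(T^n;Z^n|V)+n(r+2\gamma)]
&\le\PP_{\rm test}[n\hat R\ge i(T^n;Z^n|V)+n(r+\gamma)]+2^{-n}\\
&\le\PP_{\rm protocol}[h(K|Y^n)\ge J+n(r+\gamma)]+\alpha+2^{-n}\\
&\overset{(a)}{\le}\PP[K\ne L]+2\ell\,2^{-n\gamma}+\alpha+2^{-n},
\end{align*}
where $(a)$ is Lemma~\ref{lem:one} with $N\le2\cdot2^{nr}$. By Claim~\ref{cl:unif}, the other part of the outage event has vanishing probability. Let $n\to\infty$ and then $\alpha\to0$.
\end{proof}

Since $\gamma$ is arbitrary, Claims~\ref{cl:unif} and~\ref{cl:modes} give $H\le G^+_\epsilon(r)$. For $\epsilon=0$, we can separate source and channel by a threshold at each block-length.

\begin{claim}\label{cl:sep}
If $\epsilon=0$, there are numbers $\rho_n\ge0$ and an input process $\tilde{\bs T}$ such that
\[
\PP[h(K|Y^n)>\rho_n]\to0,\qquad \PP[i(\tilde T^n;\tilde Z^n)\le\rho_n-n(r+\gamma)]\to0.
\]
\end{claim}
\begin{proof}
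Put $a_n=\PP[K\ne L]+N2^{-n(r+\gamma)}$, so that $0<a_n\to0$. For large $n$, let $\rho_n$ be the largest value of $h(K|Y^n)$ for which $\mc E=\{h(K|Y^n)\ge\rho_n\}$ has probability at least $\sqrt{a_n}$. Then $\PP[h(K|Y^n)>\rho_n]<\sqrt{a_n}$.

Let $\tilde T^n$ have the law of $\Lambda(X^n)$ given $\mc E$. Since $\mc E$ depends only on the source, conditioning on it does not change the channel. So $(\Lambda(X^n),Z^n)$ given $\mc E$ has the law of $(\tilde T^n,\tilde Z^n)$. Lemma~\ref{lem:one} with $\ell=1$ and $Q_1=P_{\tilde Z^n}$ yields
\[
\PP[\mc E]\ \PP[i(\tilde T^n;\tilde Z^n)\le\rho_n-n(r+\gamma)]\le a_n.
\]
The second factor is thus at most $\sqrt{a_n}$.
\end{proof}

With $U=K$ and $\tilde T^n$ independent of the source, $\PP[\mc O(H-\gamma,r+\gamma)]\to0$. This proves the upper bound with $\ell=1$. For $r=0$, Claim~\ref{cl:sep}, Theorem~\ref{thm:VH} and the definition of $\overline C$ also give
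\begin{equation}
\liminf_n\rho_n/n\le C+\gamma,\qquad \limsup_n\rho_n/n\le\overline C(\bs W)+\gamma. \label{rho}
\end{equation}

\subsection{Converse Proof of Theorem \ref{thm:proc}}
\begin{lemma}\label{lem:cont}
For a process, $F_\epsilon$ is continuous on $(0,\infty)$. If $0<C<\infty$, the right side of \eqref{spec} equals $F_0(C)$.
\end{lemma}
\begin{proof}
Let $0<\lambda<1$ and $n'=\lceil\lambda n\rceil$, and draw $U$ from $X^{n'}$. Then $i(U;X^n)=i(U;X^{n'})$. Lemma~\ref{lem:com} gives $h(U|Y^n)\preceq h(U|Y^{n'})$, so $i(U;X^n|Y^n)\preceq i(U;X^{n'}|Y^{n'})$. Hence $\sigma(\lambda H,R')\le\sigma(H,R)$ for $H>0$ and $R'>\lambda R$. It follows that
\[
(R'/R)F_\epsilon(R)\le F_\epsilon(R')\le F_\epsilon(R)\qquad(0<R'<R),
\]
which proves continuity.

If $\sigma(H,C)=0$, nearly optimal test channels satisfy $\underline I(\bs U;\bs X)\ge H$ and $\overline I(\bs U;\bs X|\bs Y)\le C$. Conversely, let $\bs U$ be admissible in \eqref{spec} and $H<\underline I(\bs U;\bs X)$. Then $\sigma(H,R)=0$ for all $R>C$, and $H\le\uH$ because $i(U;X^n)\le h(X^n)$. So the right side of \eqref{spec} lies between $F_0(C)$ and $F_0(C+)$.
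\end{proof}

Suppose $\overline C(\bs W)=C$ and $\epsilon=r=0$. Claims~\ref{cl:unif} and~\ref{cl:sep} and \eqref{rho} give $\underline I(\bs K;\bs X)\ge H$ and $\overline I(\bs K;\bs X|\bs Y)\le C+\gamma$ for every $\gamma>0$. This is the converse for \eqref{spec}.

Now suppose that $\bs W$ has the strong converse property. Applying it to each of the $\ell$ input processes $\{P_{T^n|V=v}\}_n$ shows that $i(T^n;Z^n|V)\preceq nC$. Hence $\sigma(H,C+2r)\le\pi(H,r)$ for $r>0$, and $C_{\epsilon,UCR}\le G^+_\epsilon(0)\le F_\epsilon(C+2r)$. Let $r\downarrow0$ and use Lemma~\ref{lem:cont}.

\subsection{Converse Proof of Theorem \ref{thm:stat}}
We use two facts on stationary finite-alphabet processes \cite{Gray}. First, the entropy rate is the $w$-average of the entropy rates of the ergodic components. Second, $h(X^n|\Theta)\approx n\mc H_\Theta$, where $\mc H_\theta=\lim_mH_\theta(X^m)/m$ (the Shannon--McMillan theorem). The first fact and dominated convergence give
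\begin{equation}
I(\Theta;X^n,Y^n)=o(n). \label{theta}
\end{equation}

\begin{lemma}\label{lem:theta}
For a stationary source and any test channels, $i(U;X^n)\approx i(U;X^n|\Theta)$ and $i(U;Y^n)\approx i(U;Y^n|\Theta)$.
\end{lemma}
\begin{proof}
We have $h(U|X^n)=h(U|X^n,\Theta)$. The differences $h(U)-h(U|\Theta)$ and $h(U|Y^n)-h(U|Y^n,\Theta)$ have means $I(U;\Theta)$ and $I(U;\Theta|Y^n)$. Both are $o(n)$ by \eqref{theta} and data processing, so Lemma~\ref{lem:com} applies.
\end{proof}

Take the protocols above with $\epsilon=r=0$, and let $0<\gamma<H$. The non-negative random variable $\log|\mc K|-H_\Theta(K)$ has mean $\log|\mc K|-H(K)+I(K;\Theta)=o(n)$. Hence $H_\Theta(K)\succeq nH$.

For each $y$, the list $\{k:P_{K|Y^n}(k|y)\ge2^{-\rho_n}\}$ has at most $2^{\rho_n}$ elements and does not depend on $\theta$. Fano's inequality for lists gives
\[
H_\theta(K|Y^n)\le\rho_n+1+cn\,\PP[h(K|Y^n)>\rho_n\mid\Theta=\theta].
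\]
By Claim~\ref{cl:sep}, $H_\Theta(K|Y^n)\preceq\rho_n$. In view of \eqref{rho}, for every $\alpha>0$ there are arbitrarily large $n$ with
\[
w\{\theta:\ H_\theta(K)\ge n(H-\gamma),\ \ H_\theta(K|Y^n)\le n(C+3\gamma)\}\ge1-\alpha.
\]
Thinning $U=K$ by $\lambda=C/(C+3\gamma)$ gives \eqref{stat} with $m=n$ and rate $\lambda(H-\gamma)$. Since $C>0$, this rate tends to $H$ as $\gamma\to0$.

\subsection{Converse Proof of Theorem \ref{thm:mix}}
A mixture is stationary, with ergodic components $\theta^{\otimes\infty}$. Lemma~\ref{lem:theta} with $U=X^n$ gives $h(X^n)\approx nH(\xi)$, so $\uH=\essinf H(\xi)$. We will use that every distribution $p$ on a finite set $\mc A$ satisfies
\begin{equation}
\sum_ap(a)\log^2p(a)\le2|\mc A|. \label{var}
\end{equation}

\begin{lemma}\label{lem:equi}
As $q$ ranges over all test channels, the functions $\theta\mapsto I_\theta(q)$ and $\theta\mapsto D_\theta(q)$ are uniformly equicontinuous.
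\end{lemma}
\begin{proof}
Let $\theta,\theta'$ have total variation distance $\eta$. The corresponding triples $(U,X,Y)$ can be coupled to agree with probability $1-\eta$. Conditioning on whether they agree gives
\[
|H_\theta(X|U)-H_{\theta'}(X|U)|\le H_2(\eta)+\eta\log|\mc X|,
\]
where $H_2$ is the binary entropy. The same argument applies to $H(X)$, $H(Y)$ and $H(Y|U)$.
\end{proof}

\begin{claim}\label{cl:A}
$\pi^*(H-\gamma,r+\gamma)\le\pi(H,r)$ for all real $H,r$ and all $\gamma>0$.
\end{claim}
\begin{proof}
Take any sequence of test systems. We extract from each sample path a single-letter test channel that depends on $\Theta$ only through $\xi$.

Condition on $\Theta=\theta$. Let $p_j$ be the law of $X_j$ given $(U,X^{j-1})$. It is a function of $(\xi,U,X^{j-1})$. Let $\tilde p_j$ be its image under $\theta_{Y|X}$. Given $(U,X^{j-1},Y^{j-1})$, the symbols $X_j$ and $Y_j$ have laws $p_j$ and $\tilde p_j$. Consequently,
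\[
-\log p_j(X_j)-H(p_j),\qquad -\log\tilde p_j(Y_j)-H(\tilde p_j),\qquad \mathbf 1\{X_j=x\}-p_j(x)
\]
are martingale differences. By \eqref{var}, their variances are bounded uniformly, so their averages tend to zero in probability. In particular, $\bar p=\frac1n\sum_jp_j$ tends to $\xi$ in probability, and
\begin{equation}
h(X^n|U,\Theta)\approx\sum_jH(p_j). \label{mx}
\end{equation}
Each factor of the product $\prod_jP_\theta(Y_j|U,Y^{j-1})/\tilde p_j(Y_j)$ has conditional mean at most one given $(U,X^{j-1},Y^{j-1})$. So the product has mean at most one, and Markov's inequality gives
\begin{equation}
h(Y^n|U,\Theta)\succeq-\sum_j\log\tilde p_j(Y_j)\approx\sum_jH(\tilde p_j). \label{my}
\end{equation}

Define a test channel with outputs $1,\dots,n$ by $\hat q(j|x)=p_j(x)/(n\bar p(x))$, and by $1/n$ if $\bar p(x)=0$. Under the source $\bar p\times\theta_{Y|X}$, the conditional entropies of $X$ and $Y$ given its output are $\frac1n\sum_jH(p_j)$ and $\frac1n\sum_jH(\tilde p_j)$. This source tends to $\theta$ in probability. Lemmas~\ref{lem:theta} and~\ref{lem:equi}, \eqref{mx}, \eqref{my} and the law of large numbers for $h(X^n|\Theta)$ and $h(Y^n|\Theta)$ now yield
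\[
i(U;X^n)\approx nI_\Theta(\hat q),\qquad i(U;X^n)-i(U;Y^n)\succeq nD_\Theta(\hat q).
\]
Therefore
\[
\PP[\mc O(H,r)]\ge\PP\Big[I_\Theta(\hat q)\le H-\gamma\ \text{ or }\ D_\Theta(\hat q)\ge\tfrac1ni(T^n;Z^n|V)+r+\gamma\Big]-o(1).
\]
Given $(\xi,U,X^n)$, both $\hat q$ and $V$ are fixed, and $\Theta$ has law $w_\xi$ and is independent of $(T^n,Z^n)$. The conditional probability of the last event is thus at least $e_n(w_\xi;H-\gamma,r+\gamma)$. Taking expectations proves the claim.
\end{proof}

It follows that $C_{\epsilon,UCR}\le G^+_\epsilon(0)\le G^*_\epsilon$.

\section{Direct Proofs}\label{sec:dir}
\subsection{Direct Proof of Theorem \ref{thm:gen}}
Let $0<H\le\uH$ satisfy $\pi(H,r-)\le\epsilon$, and fix $\alpha,\beta,\delta>0$. There are $\gamma\in(0,\min\{\delta,H\}/3)$, an integer $\ell$, and test systems with $\ell$ modes such that $\PP[\mc O(H,r-\gamma)]\le\epsilon+\alpha/2$ for large $n$. Information densities below are those of the test system, and $Q_v$ is its output law given $V=v$. Let $\mc U$ be the alphabet of $U$, taken disjoint from $\mc X^n$. Put $M=\lceil2^{n(H-2\gamma)}\rceil$.

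\subsubsection{Code}
Draw the following objects independently:
\begin{itemize}
\item for each $u\in\mc U$, an exponential variable $E_u$ of mean one and a uniform index $b_u\in\{1,\dots,N\}$;
\item for each pair $(v,u)$, a codeword $t_{v,u}\sim P_{T^n|V=v}$;
\item a uniformly random function $\kappa:\mc U\cup\mc X^n\to\{1,\dots,M\}$.
\end{itemize}
Terminal $A$ finds the minimizer $U$ of $E_u/P_{U|X^n}(u|X^n)$ and sends $T^n=t_{V,U}$ and $b_U$. It forms the label $\Gamma=U$ if $i(U;X^n)>nH$, and $\Gamma=X^n$ otherwise. It outputs $K=\kappa(\Gamma)$. The second kind of label keeps $K$ nearly uniform even when the outage probability is not small.

Terminal $B$ computes
\[
g(v,u)=P_{U|Y^n}(u|Y^n)\,\frac{W_n(Z^n|t_{v,u})}{Q_v(Z^n)},
\]
with $g(v,u)=0$ if $Q_v(Z^n)=0$. Among the pairs with $b_u=b_U$, it finds a minimizer $(\hat V,\hat U)$ of $E_u/g(v,u)$. It outputs $L=\kappa(\hat U)$.

\subsubsection{Agreement}
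Let $\tau=E_U/P_{U|X^n}(U|X^n)$ be the minimum found by Terminal $A$. Given $X^n=x$, the index $U$ has law $P_{U|X^n}(\cdot|x)$, and $\tau$ is exponential with mean one and independent of $U$. Averaged over the code, the tuple $(X^n,Y^n,V,U,T^n,Z^n)$ therefore has the law of the test system and is independent of $\tau$.

Condition on this tuple and on $\tau$. For $u\ne U$, the variables $E_u$, $b_u$ and $t_{v,u}$ remain independent, and the last two keep their original laws. Thus $b_u=b_U$ has probability $1/N$, and $g(v,u)$ has mean at most $P_{U|Y^n}(u|Y^n)$. By memorylessness, $E_u-\tau P_{U|X^n}(u|X^n)$ is exponential with mean one, so $E_u\le a$ has probability at most $a$ for all $a\ge0$.

If $\hat U\ne U$, some pair $(v,u)$ with $u\ne U$ has $b_u=b_U$ and $E_u\le E_Ug(v,u)/g(V,U)$. By the union bound, the conditional probability of this is at most
\[
\frac{\ell E_U}{Ng(V,U)}=\frac{\ell\tau}{N}\,2^{\,i(U;X^n)-i(U;Y^n)-i(T^n;Z^n|V)}.
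\]
Outside $\mc O(H,r-\gamma)$, this is at most $\ell\tau2^{-n\gamma}$, and $\Gamma=U$. So the average of $\PP[K\ne L]$ over the code is at most $\epsilon+\alpha/2+\ell2^{-n\gamma}$.

\subsubsection{Uniformity}
Fix the variables $E_u$, so that $\Gamma$ is a function of $X^n$. Every $x$ with label $u\in\mc U$ satisfies $P_{X^n}(x)<2^{-nH}P_{X^n|U}(x|u)$, where $P_{X^n|U}$ belongs to the test system. Hence each label in $\mc U$ has probability at most $2^{-nH}$. The labels of probability above $2^{-n(H-\gamma)}$ thus lie in $\mc X^n$. Their total probability is at most $\zeta_n=\PP[h(X^n)<n(H-\gamma)]$, which tends to zero because $H\le\uH$.

The mass that $\kappa$ sends from the other labels to a given $k$ has a mean that does not depend on $k$, and variance at most $2^{-n(H-\gamma)}/M$. So $\Delta=\sum_k|P_K(k)-1/M|$ satisfies
\[
\EE\Delta\le\eta_n:=2\zeta_n+\sqrt{M2^{-n(H-\gamma)}}\longrightarrow0.
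\]

For large $n$, the average of $\PP[K\ne L]+\Delta/\sqrt{\eta_n}$ over the code is at most $\epsilon+\alpha$. Fix a code that does not exceed this value. It is a deterministic protocol with $\PP[K\ne L]\le\epsilon+\alpha$ and $\Delta\to0$. Since $\log M-H(K)\le1+\Delta\log M$, all conditions in \eqref{req} hold for large $n$, with $c=H$. Thus $C_\epsilon(r)\ge G^-_\epsilon(r)$. Restricting \eqref{pi} to $\ell=1$ can only lower this bound.

Finally, monotonicity of $\pi$ gives $G^+_\epsilon(r)\le G^-_\epsilon(r')$ for $r<r'$, and $\lim_{r'\downarrow r}G^+_\epsilon(r')=G^+_\epsilon(r)$. This proves the equality in \eqref{gen}. It also shows that the intervals $(G^-_\epsilon(r),G^+_\epsilon(r))$ are disjoint, so at most countably many are non-empty. Theorem~\ref{thm:gen} is proved.

\subsection{Direct Proof of Theorem \ref{thm:proc}}
Let $0<R<R+\gamma<C$. By Theorem~\ref{thm:VH}, some input process has $\underline I(\bs T;\bs Z)>R+\gamma$. Using it with one mode gives $\pi(H,-\gamma)\le\sigma(H,R)$ for all $H$. Theorem~\ref{thm:gen} then yields $C_{\epsilon,UCR}\ge F_\epsilon(R)$. Letting $R\uparrow C$ and applying Lemma~\ref{lem:cont} proves both assertions.

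\subsection{Direct Proof of Theorem \ref{thm:stat}}
Let $H>0$ have the property stated with \eqref{stat}. Fix $\lambda\in(0,1)$ and $\gamma>0$ with $\lambda C+3\gamma<C$ and $2\gamma<\lambda H$. Given $\alpha>0$, choose $m$ and a test channel satisfying \eqref{stat}, with $m$ so large that $H_\Theta(X^m)/m\le\mc H_\Theta+\gamma$ with probability at least $1-\alpha$. Thin this test channel by $\lambda$. Call the result $q$ and its output $U'$. With probability at least $1-2\alpha$,
\begin{equation}
\mc H_\Theta-\tfrac1mH_\Theta(X^m|U')\ge\lambda H-\gamma,\qquad \tfrac1mI_\Theta(U';X^m|Y^m)\le\lambda C. \label{good}
\end{equation}

An ergodic source need not be ergodic in blocks of length $m$, so we use blocks in all $m$ phases. Put $k=\lfloor(n-m)/m^2\rfloor$. Let $\mc B_1,\dots,\mc B_{km}$ be the intervals of length $m$ starting at $s(km+1)+am+1$, for $0\le s<m$ and $0\le a<k$. They are disjoint and cover all but at most $m^2+m$ of the $n$ positions. Apply $q$ independently to each $X_{\mc B_j}$ to obtain $U=(U_1,\dots,U_{km})$.

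We use Lemma~\ref{lem:theta} and then Lemma~\ref{lem:com} with product distributions, taken uniform on the uncovered positions. This gives
\begin{align}
i(U;X^n)&\approx h(X^n|\Theta)-h(X^n|U,\Theta)\succeq n\mc H_\Theta+\sum_j\log P_\Theta(X_{\mc B_j}|U_j),\label{b1}\\
i(U;X^n|Y^n)&\approx h(U|Y^n,\Theta)-h(U|X^n)\preceq\sum_j\log\frac{q(U_j|X_{\mc B_j})}{P_\Theta(U_j|Y_{\mc B_j})},\label{b2}
\end{align}
where $P_\theta$ refers to the law of $(U',X^m,Y^m)$ in component $\theta$.

Fix $\theta$ and consider either sum. Its summand is an almost surely bounded function of one block and its test channel output. Let $f$ be the conditional mean of the first summand given the source. The $U_j$ are independent given the source, so replacing each summand by its conditional mean changes their average by $o(1)$ in probability.

Let $\mathsf S$ be the shift. By the mean ergodic theorem, $\frac1k\sum_{a<k}f\circ\mathsf S^{am}$ converges in $L^1$ to an $\mathsf S^m$-invariant function $f^*$ with mean $\EE_\theta f$. By stationarity, the average over the blocks of phase $s$ is within $o(1)$ in $L^1$ of $f^*\circ\mathsf S^{s(km+1)}=f^*\circ\mathsf S^s$. The function $\frac1m\sum_{s<m}f^*\circ\mathsf S^s$ is $\mathsf S$-invariant, so by ergodicity it equals $\EE_\theta f$. Integrating over $\theta$, we conclude that
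\[
i(U;X^n)\succeq n\big[\mc H_\Theta-\tfrac1mH_\Theta(X^m|U')\big],\qquad i(U;X^n|Y^n)\preceq\tfrac nmI_\Theta(U';X^m|Y^m).
\]

Choose an input process with $\underline I(\bs T;\bs Z)>\lambda C+3\gamma$. Then \eqref{good} gives $\pi(\lambda H-2\gamma,-\gamma)\le2\alpha$. As $\alpha$ is arbitrary, this value of $\pi$ is zero. Since $i(U;X^n)\le h(X^n)$, it follows also that $\lambda H-2\gamma\le\uH$. By Theorem~\ref{thm:gen}, $C_{UCR}\ge\lambda H-2\gamma$. Let $\gamma\to0$ and $\lambda\to1$.

Together with the converse, this shows that $C_{UCR}$ depends on $\bs W$ only through $C$. We may therefore replace $\bs W$ by a DMC of capacity $C$, and \eqref{spec} follows from Theorem~\ref{thm:proc}. Theorem~\ref{thm:stat} is proved.

\subsection{Direct Proof of Theorem \ref{thm:mix}}
\begin{claim}\label{cl:B}
$\pi(H-\gamma,r+\gamma)\le\pi^*(H,r)$ for all real $H,r$ and all $\gamma>0$.
\end{claim}
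\begin{proof}
Fix $\alpha>0$. By Lemma~\ref{lem:equi}, the distributions $\theta$ can be partitioned into Borel cells $\mc C_1,\dots,\mc C_k$ on which every $I_\theta(q)$ and $D_\theta(q)$ varies by at most $\gamma/2$. Partition the probability vectors of length $k$ into $\ell$ Borel classes of total variation diameter at most $\alpha$. Let $V^*=v^*(\xi)$ be the class of $(w_\xi(\mc C_1),\dots,w_\xi(\mc C_k))$. These choices do not depend on $n$.

For each $n$ and each class $v$ of positive probability, pick $\xi_v$ with $v^*(\xi_v)=v$ and
\[
e_n(w_{\xi_v};H,r)\le\EE[e_n(w_\xi;H,r)\mid V^*=v].
\]
Pick a test channel $q_v$ and an input distribution that come within $\alpha$ of $e_n(w_{\xi_v};H,r)$. For the other classes, choose them arbitrarily. If $v^*(\xi)=v$, then $w_\xi$ and $w_{\xi_v}$ can be coupled to fall in the same cell with probability at least $1-\alpha$. Hence, with $T^n$ drawn according to $V^*$,
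\begin{equation}
\PP\Big[I_\Theta(q_{V^*})\le H-\tfrac\gamma2\ \text{ or }\ D_\Theta(q_{V^*})\ge\tfrac1ni(T^n;Z^n|V^*)+r+\tfrac\gamma2\Big]\le\EE[e_n(w_\xi;H,r)]+2\alpha. \label{genie}
\end{equation}

The marginal $\xi$ is the almost sure limit of the empirical distribution of $X^n$. By L\'evy's zero-one law, the most likely value $V=v(X^n)$ of $V^*$ given $X^n$ satisfies $\PP[V\ne V^*]\to0$. So \eqref{genie} holds with $V$ in place of $V^*$, up to $o(1)$.

Draw $U_j\sim q_V(\cdot|X_j)$ independently and put $U=(V,U_1,\dots,U_n)$. The bounds \eqref{b1} and \eqref{b2} hold with $\mc B_j=\{j\}$ and $q=q_V$; in \eqref{b2}, the component $V$ costs only $\log\ell$. The summand in \eqref{b2} equals $\log[P_\Theta(X_j|U_j,Y_j)/P_\Theta(X_j|Y_j)]$.

We may generate the $U_j$ for all $\ell$ test channels $q_v$ and keep those with $v=V$. For fixed $\theta$ and $v$, the summands are then i.i.d. By \eqref{var}, their variances are bounded in terms of $|\mc X|$ alone. Chebyshev's inequality and a union bound over $v$ give
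\[
i(U;X^n)\succeq nI_\Theta(q_V),\qquad i(U;X^n|Y^n)\preceq nD_\Theta(q_V).
\]
With \eqref{genie}, this yields $\pi(H-\gamma,r+\gamma)\le\pi^*(H,r)+2\alpha$. Let $\alpha\to0$.
\end{proof}

Claims~\ref{cl:A} and~\ref{cl:B} show that $G^+_\epsilon(0)=G^*_\epsilon$. It remains to remove the link when almost every $\theta$ is indecomposable. Let $0<H<G^*_\epsilon$ and put
\[
d(\theta)=\inf\{D_\theta(q):\ I_\theta(q)>H\},
\]
with $\inf\emptyset=\infty$. The sets $\{d<t\}$ are open, so $d$ is measurable.

We show that $d(\theta)>0$ if $\theta$ is indecomposable. By the support lemma \cite[Lemma 15.4]{CK}, every pair $(I_\theta(q),D_\theta(q))$ is attained with at most $|\mc X|+1$ outputs. If $d(\theta)=0$, compactness gives a $q$ with $I_\theta(U;X)\ge H$ and $I_\theta(U;X|Y)=0$. The latter means that $q(\cdot|x)=P_{U|Y}(\cdot|y)$ whenever $\theta(x,y)>0$. By connectedness, $U$ is independent of $X$, contradicting $H>0$.

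Fix $\lambda\in(0,1)$ and $r>0$. If $I_\theta(q)>H$ and $(1-\lambda)d(\theta)\ge2r$, then thinning $q$ by $\lambda$ lowers $D_\theta(q)$ by at least $2r$. Therefore
\[
\pi^*(\lambda H,-r)\le\pi^*(H,r)+w\{\theta:(1-\lambda)d(\theta)<2r\}.
\]
The first term is at most $\epsilon$, and the second tends to zero with $r$. Thus $\pi^*(\lambda H,0-)\le\epsilon$. By Claim~\ref{cl:B}, $\pi(H',0-)\le\epsilon$ for every $H'<\lambda H$. Theorem~\ref{thm:gen} gives $C_{\epsilon,UCR}\ge\lambda H$, and Theorem~\ref{thm:mix} follows.

\subsection{Proof of Corollary \ref{cor}}
Let $\phi(\xi)$ be the supremum in \eqref{single}, and note that $\phi(\xi)\le H(\xi)$. Suppose first that $0<H<\essinf\phi(\xi)$. Let $\lambda\in(0,1)$ and $0<r<(1-\lambda)C$, and choose $\bs T$ with $\underline I(\bs T;\bs Z)>\lambda C+r$. By thinning, almost surely
\[
e_n(w_\xi;\lambda H,-r)\le\PP[i(T^n;Z^n)\le n(\lambda C+r)]\to0.
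\]
Claim~\ref{cl:B} and Theorem~\ref{thm:gen} give $C_{UCR}\ge\lambda H$.

Conversely, let $0<H<C_{UCR}$. By Theorem~\ref{thm:stat}, we may assume that $\bs W$ is a DMC. Then $\sup_{T^n}\PP[i(T^n;Z^n)\ge n(C+r)]\to0$ for every $r>0$. Since $H<G^*_0$, we also have $\pi^*(H,r)=0$. Together these give
\[
\EE\Big[\inf_qw_\xi\{\theta:\ I_\theta(q)\le H\ \text{ or }\ D_\theta(q)\ge C+2r\}\Big]=0.
\]
So, for almost every $\xi$, there are test channels $q_k$ with $I_\xi(q_k)>H$ and $w_\xi\{D_\theta(q_k)\ge C+1/k\}\le2^{-k}$. By the Borel--Cantelli lemma, $\limsup_kD_\theta(q_k)\le C$ for $w_\xi$-almost every $\theta$.

By Lemma~\ref{lem:equi} and the Arzel\`a--Ascoli theorem, a subsequence of the functions $\theta\mapsto D_\theta(q_k)$ converges uniformly. For each $\gamma>0$, some $q_k$ therefore has $D_\theta(q_k)\le C+\gamma$ for $w_\xi$-almost every $\theta$. Thinning gives $\phi(\xi)\ge HC/(C+\gamma)$. Hence $\phi(\xi)\ge H$ almost surely, which proves the corollary.

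\section{Examples}\label{sec:ex}
\begin{example}[One bit can change the capacity]\label{ex:bit}
Draw a fair bit $S$ once. Terminal $A$ observes $S$ and two strings $A_0,A_1$ of $n$ bits. Terminal $B$ observes two such strings $B_0,B_1$. We have $B_S=A_S$, and apart from this all bits are fair and independent. This is a mixture of two decomposable i.i.d.\ sources.

If the channel carries one bit per block, Terminal $A$ sends $S$, and $C_{UCR}\ge1$. Now let the channel output be constant, so that $L$ is a function of $(B_0,B_1)$. With fresh uniform strings $A',A''$, put $K_0=\Phi(0,B_0,A')$ and $K_1=\Phi(1,A'',B_1)$. Then $(K_s,L)$ has the law of $(K,L)$ given $S=s$, so $\PP[K_0\ne K_1]\le2\PP[K\ne L]$. Since $K_0$ and $K_1$ are independent, $K_0$ has an atom of mass at least $1-2\PP[K\ne L]$. So $K$ has an atom of mass at least $\frac12-\PP[K\ne L]$, and Claim~\ref{cl:unif} forces $C_{UCR}=0$.

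For both channels, $i(T^n;Z^n|V)\approx0$ for all test systems, so they have the same $G^\pm_\epsilon$ and capacity zero. Hence the link in Theorem~\ref{thm:gen}, the condition $C(\bs W)>0$ in Theorems~\ref{thm:proc} and~\ref{thm:stat}, and indecomposability in Theorem~\ref{thm:mix} cannot simply be omitted.
\end{example}

\begin{example}[No strong converse for Markov sources]
Let $S_0,S_1,\dots$ and $B_1,B_2,\dots$ be independent fair bits. Put $A_j=S_{j-1}\oplus S_j$, $X_j=(A_j,B_j)$ and $Y_j=(S_j,S_jB_j)$. The pairs $(X_j,Y_j)$ form a stationary, irreducible and aperiodic Markov chain. Let $\bs W$ be a DMC with $0<C<1/4$.

By guessing $S_0=0$, Terminal $A$ computes an i.i.d.\ sequence of entropy $3/2$ per symbol that equals $Y^n$ with probability $1/2$. Both terminals apply the same map extracting nearly uniform bits from this i.i.d.\ law \cite{VV}. Thus $C_{1/2,UCR}\ge3/2$.

For the upper bound, take any test channel $P_{U|X^m}$ and let $\mc J=\{j\le m:A_1\oplus\dots\oplus A_j=1\}$. The bit $S_0$ is independent of $(U,X^m)$. Given $S_0$, the sequence $Y^m$ is equivalent to $(A^m,B_{\mc J})$ or to $(A^m,B_{\mc J^c})$. Since $B_{\mc J}$ and $B_{\mc J^c}$ are independent given $A^m$,
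\[
I(U;Y^m)\le I(U;Y^m|S_0)\le I(U;A^m)+\tfrac12I(U;B^m|A^m)\le\tfrac12\big[m+I(U;X^m)\big].
\]
Theorem~\ref{thm:stat} gives $C_{UCR}\le1+2C<3/2$.
\end{example}

\begin{example}[The $\epsilon$-transmission capacities do not suffice]
Let $X^n$ be uniform bits, and let $Y^n$ be their image under a memoryless erasure channel. The erasure probability $p$ is drawn once, uniformly from $\{1/2,1\}$. Both components are indecomposable, and $D_\theta(q)=pI_\theta(q)$.

Channel $\bs W'$ takes $n$ bits and delivers either all of them or the first $\lceil n/2\rceil$, with equal probability. On channel $\bs W''$, the sender chooses between $\lceil n/2\rceil$ bits that always arrive and $n$ bits that are replaced by one erasure symbol with probability $1/2$. On either channel, every input leads with probability at least $1/2$ into a fixed set of $2^{n/2+O(1)}$ outputs. So both have $\epsilon$-transmission capacity $1/2$ for $\epsilon<1/2$ and $1$ for $\epsilon\ge1/2$.

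For $\bs W'$, take $U=X$ and a uniform input. For $H<1$, $r>0$ and large $n$, an outage requires both $p=1$ and a short output. Theorem~\ref{thm:mix} gives $C_{1/4,UCR}=1$.

For $\bs W''$, let $H>1/2$ and $0<r<\min\{H-1/2,1/4\}$. We have $i(T^n;Z^n)\le h(Z^n)$. By Lemma~\ref{lem:com}, with probability tending to one this is at most $n/2+o(n)$ on short outputs and $o(n)$ on the erasure. So a short input causes an outage when $p=1$, and a long input causes one when it is erased. Thus $\pi^*(H,r)\ge1/2$, and $C_{1/4,UCR}\le1/2$.
\end{example}

\section{Conclusion}\label{sec:concl}
We extended the UCR capacity formula of \cite{EWDB} from i.i.d.\ sources to all stationary finite-alphabet sources, over every channel of positive finite capacity. The extension also covers non-stationary processes when the channel's capacity equals its optimistic capacity. For arbitrary finite-alphabet sources and arbitrary channels, we found the $\epsilon$-UCR capacity with a side link of vanishing rate, and we removed the link for mixtures of indecomposable i.i.d.\ sources. For sources with memory other than mixtures, our formulas are multi-letter. It would be useful to know whether they can be computed for Markov sources, and which Markov sources satisfy the strong converse.

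\end{document}
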